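\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\mathrm d}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\title{Conditional limit theorems and tree-free confidence intervals with an unknown adaptation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trait evolves as an Ornstein--Uhlenbeck process along an unobserved Yule tree with $n$ tips. Bartoszek and Sagitov found three limit regimes for the sample mean, and obtained confidence intervals for the optimal trait value when the adaptation rate $\alpha$ is known. For every $\alpha>0$ we find the limit law of the sample mean conditionally on the whole standardized sample. The conditioning has no effect if $\alpha\ge1/6$. If $\alpha<1/6$, it changes the limit, through finitely many sample moments. This gives the best asymptotic coverage of any tree-free interval for known $\alpha$. For unknown $\alpha$ we show that $\min(\alpha,1/6)$ can be estimated consistently, that no two values above $1/6$ can be consistently distinguished, and that the optimal length of a confidence interval is $n^{-\min(\alpha,1/6)+o(1)}$. An interval built from the cube root of the sample skewness attains this length.
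\end{abstract}

Keywords: Asymptotic sufficiency, conditional limit theorem, conditioned Yule process, Ornstein--Uhlenbeck process, phylogenetics, Wiener chaos

\section{Introduction}

Trait values of related species are dependent, and an interval estimate of an evolutionary parameter has to account for this. In the Ornstein--Uhlenbeck model of adaptation \cite{Hansen} the dependence is determined by the phylogeny and the adaptation rate $\alpha$. When the phylogeny is an observed Yule tree, $\alpha$ can be estimated from $n$ species at rate $\sqrt n$, and the rates for the optimal value $\theta$ are also understood \cite{AHR}.

For an unobserved Yule tree, Bartoszek and Sagitov \cite{BS} proved that the sample mean has three limit regimes, corresponding to $\alpha>1/2$, $\alpha=1/2$ and $\alpha<1/2$. Their theorem was extended to traits with jumps in \cite{B20}, and Kolmogorov and Wasserstein bounds for $\alpha\ge1/2$ were obtained in \cite{BE}. These results leave two questions open. First, they concern one statistic, so they do not tell whether the rest of the data could give a shorter interval. Second, the resulting intervals depend on $\alpha$, which is not available when the tree is missing. This obstacle is pointed out in \cite{Bthesis}.

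We address both questions by conditioning on the shape of the sample, that is, on everything that remains after centring and scaling. Conditioning of this kind is classical for independent observations \cite{Pitman}. Here it reveals a second phase transition, at $\alpha=1/6$, inside the slow regime of \cite{BS}. The same threshold determines the cost of not knowing $\alpha$: even under very fast adaptation, the length $n^{-1/2}$ has to be replaced by $n^{-1/6+o(1)}$.

Section \ref{Smain} describes the model and states the results. Section \ref{Stree} deals with the Yule tree. Section \ref{Sherm} gives the joint limit of finitely many sample moments in total variation. Section \ref{Ssuff} contains the main step: finitely many moments carry almost all the information in the sample. The theorems are proved in Sections \ref{Sproof} and \ref{Sci}.

Theorem \ref{T1} should be compared with the limit theorems of \cite{AM,RSZ} for branching particle systems observed at a fixed time. The threshold $k\alpha=1/2$ for the $k$th Hermite polynomial, and the martingales in Lemma \ref{Lmart}, are known from that work. Those theorems give weak limits for fixed test functions. Such limits cannot be conditioned on the sample, and they give no lower bounds for arbitrary procedures. Unlabelled leaf data have been studied for finite state spaces under the name of census reconstruction \cite{MP}, and randomly permuted independent observations are compared with i.i.d.\ samples in \cite{HNW}. In our setting the state space is continuous, the observations are dependent, and the dependence may be arbitrarily strong.

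\section{The model and main results}\label{Smain}

We use the model of \cite{BS}. Let $T_1,T_2,\ldots$ be independent exponential variables with rates $1,2,\ldots$. The Yule $n$-tree has $k$ lineages during a period of length $T_k$, for $k\le n$, so its height is $U_n=T_1+\dots+T_n$. Going back in time, each merger joins a uniformly chosen pair of lineages. In particular, the labels of the tips are exchangeable. For almost sure statements we realize all these trees by stopping one Yule process just before its $n$th split.

Starting from $X_0$ at the origin, the trait evolves along the lineages according to
\[
\ud X(t)=-\alpha(X(t)-\theta)\,\ud t+\sigma\,\ud B(t),
\]
with independent noise on different branches. Only the tip values $X_1,\ldots,X_n$ are observed. We use the parameters $(\theta,\eta,\alpha,\delta)$, where $\eta=\sigma/\sqrt{2\alpha}$ and $\delta=(X_0-\theta)/\eta$. With $\overline X_n$ the sample mean, put
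\[
S_n^2=\frac1n\sum_{i=1}^n(X_i-\overline X_n)^2,\qquad
\overline Y_n=\frac{\overline X_n-\theta}{\eta},\qquad
R_n=\Big(\frac{X_i-\overline X_n}{S_n}\Big)_{i\le n}.
\]
We call $R_n$ the \emph{shape} of the sample. The data are equivalent to $(\overline X_n,S_n,R_n)$.

Let $h_k$ be the orthonormal Hermite polynomials, so that $\sum_kh_k(y)z^k/\sqrt{k!}=e^{yz-z^2/2}$, and let
\[
Z_{n,k}=\frac1n\sum_{i=1}^nh_k\Big(\frac{X_i-\overline X_n}{S_n}\Big),\qquad k\ge3.
\]
Thus $\sqrt6\,Z_{n,3}$ is the sample skewness. Let $d$ be the number of integers $k\ge1$ with $k\alpha<1/2$, and define
\[
r_{n,k}=\begin{cases}n^{k\alpha},&k\alpha<1/2,\\ \sqrt{n/\ln n},&k\alpha=1/2,\\ \sqrt n,&k\alpha>1/2,\end{cases}
\qquad
v_k=\begin{cases}2,&k\alpha=1/2,\\ \dfrac{2k\alpha+1}{2k\alpha-1},&k\alpha>1/2.\end{cases}
\]
Write $r_n=r_{n,1}$ and $\zeta_n=r_n\overline Y_n$. By the main theorem of \cite{BS}, $\zeta_n$ is asymptotically $N(0,v_1)$ if $\alpha\ge1/2$, and converges a.s.\ and in $L^2$ to a variable $Y_{\alpha,\delta}$ if $\alpha<1/2$. Our main result is the following.

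\begin{theorem}\label{T1}
For every $\alpha>0$ and $\delta\in\R$, as $n\to\infty$,
\[
\sup_{x\in\R}\big|\PP(\zeta_n\le x\mid R_n)-G_n(x)\big|\to0\quad\text{in probability},
\]
where $G_n$ is given as follows.

(i) If $\alpha\ge1/2$, then $G_n=G$ is the distribution function of $N(0,v_1)$.

(ii) If $1/6\le\alpha<1/2$, then $G_n=G$ is the distribution function of $Y_{\alpha,\delta}$, which has a density.

(iii) If $\alpha<1/6$, then $n^{k\alpha}Z_{n,k}$ converges a.s.\ to a limit $\kappa_k$ for $3\le k\le d$, and $(Y_{\alpha,\delta},\kappa_3,\ldots,\kappa_d)$ has a density. If $G(\cdot\mid z)$ denotes a continuous conditional distribution function of $Y_{\alpha,\delta}$ given $(\kappa_3,\ldots,\kappa_d)=z$, then
\[
G_n(x)=G(x\mid n^{3\alpha}Z_{n,3},\ldots,n^{d\alpha}Z_{n,d}).
\]
The conditioning cannot be dropped, since $\Cov[Y_{\alpha,\delta},\kappa_3]<0$.
\end{theorem}

So the sample mean is asymptotically independent of the shape if and only if $\alpha\ge1/6$. The proof also shows that all three unconditional limits of \cite{BS} hold in total variation.

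A \emph{tree-free interval} is an interval $I_n$ whose endpoints are measurable functions of $X_1,\ldots,X_n$. Its length is denoted by $|I_n|$. No equivariance is assumed. Since an interval can be tailored to a single value of $\theta$, lower bounds have to be averaged over the parameter. Let $\varpi$ be an arbitrary probability density on $\R\times(0,\infty)$, and let $\PP^\varpi_{\alpha,\delta}$ be the law under which $(\theta,\eta)$ is drawn from $\varpi$. In case (iii) write $G=G(\cdot\mid\kappa_3,\ldots,\kappa_d)$, and in all cases put
\[
Q(\ell)=\E\sup_{a\in\R}\big(G(a+\ell)-G(a)\big).
\]
By dominated convergence, $Q$ is continuous and $Q(0+)=0$.

\begin{theorem}\label{T2}
For all $\alpha,\delta,\varpi$ and $\ell>0$, every sequence of tree-free intervals satisfies
\[
\limsup_{n\to\infty}\PP^\varpi_{\alpha,\delta}\big(\theta\in I_n,\ |I_n|\le\ell S_n/r_n\big)\le Q(\ell).
\]
The bound is attained by intervals that depend on the data, $\ell$, $\alpha$ and $\delta$ only.
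\end{theorem}

In particular, for $\alpha\ge1/2$ no use of the data can shorten the intervals of \cite{BS} by a constant factor without lowering their level. We now turn to unknown $\alpha$, and write $\alpha_*=\min(\alpha,1/6)$.

\begin{theorem}\label{T3}
(i) The ratio $(\overline X_n-\theta)/(S_n|Z_{n,3}|^{1/3})$ converges in probability, to $Y_{\alpha,\delta}/|\kappa_3|^{1/3}$ if $\alpha<1/6$ and to $0$ otherwise. Moreover, $-\ln|Z_{n,3}|/(3\ln n)\to\alpha_*$ in probability. Hence, if $c_n\to\infty$ and $c_n=n^{o(1)}$, then for all parameter values the interval
\begin{equation}\label{CI}
\overline X_n\pm c_nS_n|Z_{n,3}|^{1/3}
\end{equation}
covers $\theta$ with probability tending to one, and has length $n^{-\alpha_*+o_P(1)}$.

(ii) If $\alpha,\alpha'>1/6$, then the laws of the sample under $\PP^\varpi_{\alpha,\delta}$ and $\PP^\varpi_{\alpha',\delta}$ are mutually contiguous. In particular, no estimator of the adaptation rate is consistent under both when $\alpha\ne\alpha'$.

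(iii) Suppose that, for some $q>0$, tree-free intervals satisfy $\liminf_n\PP(\theta\in I_n)\ge q$ for all parameter values. Then for all $\alpha,\delta,\varpi$ and every $b>\alpha_*$,
\[
\liminf_{n\to\infty}\PP^\varpi_{\alpha,\delta}\big(|I_n|>n^{-b}\big)>0 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{T3} determines the exponent of the optimal length, with coverage understood pointwise in the parameters as in \cite{BS}. We make no claim about the factor $n^{o(1)}$. For a general speciation rate, $\alpha$ should be read as the ratio of the adaptation rate to the speciation rate.
\end{remark}

Below, $\|\cdot\|_p$ is the $L^p$ norm, $\varphi$ is the standard normal density, and $C$ denotes constants that do not depend on $n$.

\section{Clades and grafting in the Yule $n$-tree}\label{Stree}

We view the tree, including its root edge, as a continuum of points $u$ with length measure $\ud u$. The depth $|u|$ is the time from $u$ to the present. The most recent common ancestor of $u$ and $v$ is $u\wedge v$, and $\tau_{ij}=|i\wedge j|$ for tips $i,j$. The \emph{clades} at depth $t$ are the connected components of $\{u:|u|\le t\}$. We denote their set by $\mathcal C_t$, the number of tips in a clade $A$ by $n(A)$, and the number of tips in the clade containing $i$ by $N_i(t)$. Put
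\[
\lambda(\ud u)=2e^{-|u|}\,\ud u .
\]

We use a circular form of the coalescent point process \cite{AP,Ger}. Place the tips on a circle in uniformly random order, and give the $n$ gaps independent standard exponential marks $E_1,\ldots,E_n$. Going back in time, gap $l$ closes at depth $E_l$ and joins the two adjacent arcs. The last gap to close marks the origin. While $k$ gaps are open, the next one closes at rate $k$. By induction, the cyclic order of the arcs is uniform given the past mergers, so the merging pair is uniform. The result is therefore the Yule $n$-tree. In particular, $e^{-U_n}$ is the minimum of $n$ uniform variables, and $ne^{-U_n}$ is bounded in every $L^p$.

\begin{lemma}\label{Lclade}
Let $p\ge1$, $0<y<1$ and $\varepsilon>0$. Uniformly in $n$ and $t\ge0$,
\begin{align}
\|N_i(t)\|_p&\le C\min(e^t,n),\label{c1}\\
\E\max_i\sum_je^{-y\tau_{ij}}&\le Cn^{1-y},\label{c2}\\
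\Big\|\sum_{A\in\mathcal C_t}\big(\lambda(A)-n(A)\big)^2\Big\|_p&\le Cne^{\varepsilon t}.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
On each side of tip $i$, the number of consecutive closed gaps is dominated by a geometric variable with success probability $e^{-t}$. This gives \eqref{c1}.

Since $\max_iN_i(t)^p\le\sum_iN_i(t)^{p-1}$, for $p\ge2$ we have
\[
\E\max_iN_i(t)\le C\min\big(n^{1/p}e^{(1-1/p)t},n\big).
\]
Choose $p$ with $1-1/p>y$ and use $\sum_je^{-y\tau_{ij}}=\int_0^\infty ye^{-yt}N_i(t)\,\ud t$. Splitting the integral at $\ln n$ gives \eqref{c2}.

If $t<U_n$ and $A\in\mathcal C_t$, then $\lambda(A)=2(1-e^{-t})+\sum2(1-e^{-E_l})$, summed over the $n(A)-1$ closed gaps inside $A$. If $t\ge U_n$, then $\lambda(A)=\sum_{l\le n}2(1-e^{-E_l})$. In both cases $\lambda(A)-n(A)$ differs by at most $2$ from the sum of $1-2e^{-E_l}$ over the gaps immediately to the right of the tips of $A$. The variables $1-2e^{-E_l}$ are independent and uniform on $(-1,1)$. Let
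\[
\Theta_i=\max_J|J|^{-(1+\varepsilon)/2}\Big|\sum_{l\in J}(1-2e^{-E_l})\Big|,
\]
where $J$ runs over the arcs of gaps that contain the gap to the right of $i$. Hoeffding's inequality gives $\PP(\Theta_i>x)\le\sum_{j\ge1}2je^{-x^2j^\varepsilon/2}$, so $\Theta_i$ is bounded in every $L^p$. The sum in \eqref{c3} is at most $\sum_i(2+\Theta_i)^2N_i(t)^\varepsilon$. Now apply H\"older's inequality and \eqref{c1}.
\end{proof}

\begin{lemma}\label{Lgraft}
Remove tip $n+1$ and its pendant edge from the Yule $(n+1)$-tree. Let $\mathcal T'$ be the remaining tree, with the same origin, and let $u'\in\mathcal T'$ be the point where the edge was attached. If $\mathcal T$ is the Yule $n$-tree, then for measurable $\Phi\ge0$,
\[
\E\Phi(\mathcal T',u')=\frac1n\E\int_{\mathcal T}\Phi(\mathcal T,u)\,\lambda(\ud u).
\]
\end{lemma}

\begin{proof}
As reference measure take counting measure on labelled topologies times Lebesgue measure on the depths of the splits and of the origin. The Yule $n$-tree has density
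\[
\frac{n!\,e^{-\sum_kkT_k}}{\prod_{k=2}^n\binom k2}=\frac{2^{n-1}}{(n-1)!}\,e^{-\text{total length}} .
\]
The reference measure for $n+1$ tips is that for $n$ tips times $\ud u$. Grafting at $u$ adds $|u|$ to the total length, so the ratio of the two densities is $(2/n)e^{-|u|}$.
\end{proof}

\section{Hermite moments of the sample}\label{Sherm}

It is convenient to make the root stationary. Let $\xi_o$ be an independent standard normal variable, and for a point $u$ of the tree put
\[
\xi_u=\frac{X_u-\theta}{\eta}+(\xi_o-\delta)e^{-\alpha(U_n-|u|)} .
\]
Let $\Y$ be the $\sigma$-algebra of the whole Yule process. Given $\Y$, the $\xi_u$ are jointly normal and standard, with covariances $e^{-\alpha\,\mathrm{dist}(u,v)}$. All tips are shifted by the same amount, so $\xi_1,\ldots,\xi_n$ have shape $R_n$. Define
\[
M_k=\frac1n\sum_{i=1}^nh_k(\xi_i),\qquad
a_k=\frac1n\int e^{-k\alpha|u|}h_k(\xi_u)\,\lambda(\ud u),\qquad k\ge0 .
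\]
With $s=S_n/\eta$ we have
\begin{equation}\label{zeta}
\zeta_n=r_n\big(M_1+(\delta-\xi_o)e^{-\alpha U_n}\big),\qquad s^2=1+\sqrt2M_2-M_1^2 .
\end{equation}

Given $\Y$, both $M_k$ and $a_k$ lie in the $k$th Wiener chaos generated by $\xi_o$ and the noise on the branches. We use three known facts. Here $I_k$ denotes the multiple Wiener--It\^o integral, $\otimes_j$ a contraction and $\mathrm D$ the Malliavin derivative, as in \cite{NPbook}.

\begin{itemize}
\item[(W1)] In a fixed chaos all $L^p$ norms with $p<\infty$ are equivalent, with constants depending only on the order and on $p$. A tight sequence in a fixed chaos is bounded in every $L^p$ \cite[Chapters 5 and 6]{Janson}.
\item[(W2)] Consider random vectors with coordinates of the form $I_k(f_n)$, of fixed orders. Suppose that their covariance matrices converge, and that $\|f_n\otimes_jf_n\|\to0$ for each coordinate and $1\le j<k$. Then the vectors are asymptotically normal with the limiting covariance \cite{NuP,PT}.
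\item[(W3)] Let $V_n$ be random vectors of fixed dimension with coordinates in a fixed finite sum of chaoses, and let $\Gamma_n=(\langle\mathrm DV_{n,i},\mathrm DV_{n,j}\rangle)_{i,j}$. If $V_n$ converges in law and $\liminf_n\E\det\Gamma_n>0$, then the limit has a density and the convergence holds in total variation \cite{NNP}.
\end{itemize}

\begin{lemma}\label{Lmom}
For fixed $k$ and $p$,
\[
\|M_k\|_p\le C/r_{n,k}\quad(k\ge1),\qquad\|a_k-M_k\|_p\le Cn^{-1/2}\quad(k\ge0).
\]
Moreover, $\E a_k^2\le C/(nk^2)$ for all $k>1/(2\alpha)$, with $C$ independent of $k$.
\end{lemma}

\begin{proof}
Let $k\ge1$, and let $\mu$ be a $\Y$-measurable signed measure on the tree. We have $\E[h_k(\xi_u)h_k(\xi_v)\mid\Y]=e^{-k\alpha\,\mathrm{dist}(u,v)}$ and $|u|+|v|+\mathrm{dist}(u,v)=2|u\wedge v|$. So the conditional variance of $\int e^{-k\alpha|u|}h_k(\xi_u)\,\mu(\ud u)$ is
\begin{equation}\label{var}
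\iint e^{-2k\alpha|u\wedge v|}\mu(\ud u)\mu(\ud v)=\int_0^\infty2k\alpha e^{-2k\alpha t}\sum_{A\in\mathcal C_t}\mu(A)^2\,\ud t .
\end{equation}
By (W1), it suffices to bound the $L^p$ norms of \eqref{var}, which we do by Minkowski's inequality. For $M_k$, the sum in \eqref{var} is $n^{-2}\sum_iN_i(t)$, and we use \eqref{c1}. For $a_k-M_k$ we use \eqref{c3} with $\varepsilon=\alpha$. For $k=0$, the difference $a_0-1$ is the mean of the $n$ independent variables $1-2e^{-E_l}$.

Finally, $\lambda(A)\le2t\,n(A)$ for $A\in\mathcal C_t$. Therefore
\[
\E a_k^2\le\frac Cn\int_0^\infty k\alpha\,t^2e^{-(2k\alpha-1)t}\,\ud t=\frac{2Ck\alpha}{n(2k\alpha-1)^3}.\qedhere
\]
\end{proof}

In particular, $(\overline Y_n,s)\to(0,1)$ in probability. Put $W_{n,k}=r_{n,k}M_k$.

\begin{lemma}\label{Lmart}
Almost surely, $ne^{-U_n}$ has a finite positive limit, and $W_{n,k}$ has a finite limit $W_k$ for $1\le k\le d$.
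\end{lemma}

\begin{proof}
The first claim is the classical growth theorem for the Yule process. Let $\mathcal M_k(t)=e^{(k\alpha-1)t}\sum h_k(\xi_u)$, summed over the lineages alive at time $t$ after the origin. This is a martingale, because $h_k$ is an eigenfunction of the Ornstein--Uhlenbeck generator with eigenvalue $-k\alpha$. The expected number of ordered pairs of these lineages whose common ancestor has age in $\ud x$ is $2e^{t+x}\ud x$. Hence
\[
\E\mathcal M_k(t)^2=e^{(2k\alpha-1)t}\Big(1+2\int_0^te^{(1-2k\alpha)x}\,\ud x\Big),
\]
which is bounded when $k\le d$. So $\mathcal M_k$ converges a.s., and so does $W_{n,k}=(ne^{-U_n})^{k\alpha-1}\mathcal M_k(U_n-)$.
\end{proof}

\begin{lemma}\label{LTV}
Fix $L\ge\max(d,3)$. The vector $(\zeta_n,r_{n,3}Z_{n,3},\ldots,r_{n,L}Z_{n,L})$ converges in total variation to a vector $(\kappa_1,\kappa_3,\ldots,\kappa_L)$ that has a density. The coordinates with $k\le d$ converge a.s. The $\kappa_k$ with $k>d$ are $N(0,v_k)$, and are independent of each other and of those with $k\le d$.
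\end{lemma}

\begin{proof}
We first study $V_n=(\xi_o,W_{n,1},\ldots,W_{n,L})$ conditionally on $\Y$.

\emph{Step 1: convergence in law.} The average of $e^{-y\tau_{ij}}$ over the pairs $i\ne j$ has the following moments \cite[Eqs.\ (3.2) and (3.4) of the arXiv version]{BE}. For $y=1$ its mean is asymptotic to $2n^{-1}\ln n$ and its variance is $O(n^{-2})$. For $y>1$ its mean is asymptotic to $2/((y-1)n)$ and its variance is $o(n^{-2})$. Hence, for $k>d$,
\begin{equation}\label{cv}
\Var[W_{n,k}\mid\Y]=\frac{r_{n,k}^2}{n^2}\sum_{i,l}e^{-2k\alpha\tau_{il}}\to v_k\quad\text{in probability}.
\end{equation}

Write $W_{n,k}=I_k(f_n)$, where $f_n=r_{n,k}(n\sqrt{k!})^{-1}\sum_i\epsilon_i^{\otimes k}$ and $\xi_i=I_1(\epsilon_i)$. For $1\le j<k$ consider the positive semidefinite matrices $A=(e^{-2j\alpha\tau_{il}})_{i,l}$ and $B=(e^{-2(k-j)\alpha\tau_{il}})_{i,l}$. Then
\[
\|f_n\otimes_jf_n\|^2\le\frac{r_{n,k}^4}{n^4}\operatorname{tr}(ABAB)
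\le\frac{r_{n,k}^2}{n}\cdot\frac{\|A\|\,\|B\|}{n}\cdot\Var[W_{n,k}\mid\Y],
\]
because $\operatorname{tr}(ABAB)\le\|A\|\|B\|\operatorname{tr}(AB)$. The operator norms are at most the maximal row sums. Since $2\alpha\ge1/k$, we may apply \eqref{c2} with $y=j/k$ and $y=1-j/k$, which gives $\|A\|\|B\|=O_P(n)$. If $k\alpha>1/2$, a slightly larger $y$ gives $o_P(n)$. If $k\alpha=1/2$, then $r_{n,k}^2/n\to0$. In both cases the contractions tend to $0$ in probability.

Every subsequence has a further subsequence along which these limits and \eqref{cv} hold a.s. It suffices to work along such a subsequence, for a fixed typical realization of the tree. Until the end of the proof, laws and expectations are conditional on this realization.

Apply (W2) to $(W_{n,k})_{d<k\le L}$ together with finitely many fixed variables from the first chaos. If $d\ge1$, all cross covariances vanish, because the orders differ. Also, $(\xi_o,W_1,\ldots,W_d)$ is a limit in probability of functions of finitely many such variables. If $d=0$, we only add $\xi_o$, whose covariance with $W_{n,1}$ is $r_ne^{-\alpha U_n}\to0$. In both cases $V_n$ converges in law to $(\xi_o,W_1,\ldots,W_d)$ followed by independent $N(0,v_k)$ variables.

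\emph{Step 2: total variation.} Let $\Gamma_n$ be the Malliavin matrix of $V_n$, and let $\Gamma_n'$ be its block for $(\xi_o,W_{n,1},\ldots,W_{n,d})$. By (W1), all entries are bounded in every $L^p$. Let $k>d$ and $W_{n,k}=I_k(f_n)$. For a kernel $g$ of order less than $k$ we have $\|f_n\otimes_jg\|^2\le\|f_n\otimes_{k-j}f_n\|\,\|g\|^2$. The product formula then shows that the diagonal entry for $W_{n,k}$ tends to $kv_k$ in $L^2$, and that the entries pairing $W_{n,k}$ with earlier coordinates tend to $0$. (For $k=1$ the only such entry is $r_ne^{-\alpha U_n}$.) Therefore
\[
\E\det\Gamma_n=\E\det\Gamma_n'\prod_{d<k\le L}kv_k+o(1).
\]

If $d=0$, then $\Gamma_n'=1$. Let $d\ge1$, and let $\nu_1,\ldots,\nu_d$ be the standardized noises accumulated by the $d$ lineages during the period $T_d$. The variable $\nu_j$ enters each tip descending from lineage $j$ with the coefficient
\[
\varsigma_n=e^{-\alpha(U_n-U_d)}\sqrt{1-e^{-2\alpha T_d}},
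\]
and it enters no other tip. Let $p_{n,j}$ be the proportion of these tips. By the growth theorem for the Yule process, $n^\alpha\varsigma_n$ and $p_{n,j}$ have positive limits.

The variables $\xi_o,\nu_1,\ldots,\nu_d$ are orthonormal, and an orthogonal projection does not increase a Gram determinant. So $\det\Gamma_n'\ge J_n^2$, where $J_n=\det(\partial W_{n,k}/\partial\nu_j)_{k,j\le d}$. Fix the noise orthogonal to $\nu_1,\ldots,\nu_d$. Then $\partial W_{n,k}/\partial\nu_j$ is a polynomial in $\nu_j$ of degree $k-1$, with leading coefficient $k(k!)^{-1/2}(n^\alpha\varsigma_n)^kp_{n,j}$. Hence the part of $J_n$ of highest degree is the Vandermonde determinant $\prod_{i<j}(\nu_j-\nu_i)$ multiplied by
\[
\gamma_n=\prod_{k=1}^dk(k!)^{-1/2}(n^\alpha\varsigma_n)^kp_{n,k}.
\]
Projecting $J_n$ on $\prod_jh_{j-1}(\nu_j)$ gives $\E J_n^2\ge\gamma_n^2$, and $\gamma_n$ has a positive limit. By (W3), $V_n$ converges in total variation to a law with a density.

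\emph{Step 3: passing to the shape.} The generating function of the $h_k$ gives
\[
\sum_{k\ge0}\frac{s^kZ_{n,k}}{\sqrt{k!}}z^k=e^{-M_1z-(s^2-1)z^2/2}\sum_{k\ge0}\frac{M_k}{\sqrt{k!}}z^k,
\]
where $Z_{n,0}=1$ and $Z_{n,1}=Z_{n,2}=0$. By \eqref{zeta}, for $k\ge3$,
\begin{equation}\label{tri}
s^kZ_{n,k}=M_k+\Pi_k(M_1,\ldots,M_{k-1}).
\end{equation}
Here $\Pi_k$ is a fixed polynomial whose monomials $M_{j_1}\cdots M_{j_m}$ satisfy $m\ge2$ and $j_1+\dots+j_m=k$.

For such a monomial, the ratio $r_{n,k}/(r_{n,j_1}\cdots r_{n,j_m})$ equals $1$ if $k\le d$. It tends to $0$ if $k>d$. Indeed, either the denominator is $n^{k\alpha}$, or one of its factors is at least $\sqrt{n/\ln n}$ and another is at least a positive power of $n$.

It follows from \eqref{zeta} and \eqref{tri} that $(\xi_o,\zeta_n,W_{n,2},r_{n,3}Z_{n,3},\ldots,r_{n,L}Z_{n,L})$ is the image of $V_n$ under a triangular map. These maps converge in $C^1$ on compact sets to a triangular polynomial map with unit diagonal. The limit map leaves the coordinates with $k>d$ unchanged. By the change of variables formula, convergence in total variation is preserved. Averaging over the tree and dropping $\xi_o$ and $W_{n,2}$ gives the stated limit. The almost sure convergence follows from Lemma \ref{Lmart}, \eqref{zeta} and \eqref{tri}.
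\end{proof}

For $\alpha<1/2$ we have $\kappa_1=Y_{\alpha,\delta}$.

\begin{lemma}\label{Lcov}
If $\alpha<1/6$, then $\Cov[\kappa_1,\kappa_3]<0$.
\end{lemma}

\begin{proof}
Let $m_3=n^{-1}\sum_i(\xi_i-M_1)^3=\sqrt6s^3Z_{n,3}$. By Lemma \ref{Lmom}, \eqref{zeta} and \eqref{tri}, $\zeta_n$ and $n^{3\alpha}m_3$ are bounded in every $L^p$. Given $\Y$, the variable $m_3$ is symmetric and independent of $\xi_o$. Therefore
\[
\sqrt6\,\Cov[\kappa_1,\kappa_3]=\lim_nn^{4\alpha}\E[M_1m_3].
\]
Put $\rho_i=n^{-1}\sum_je^{-2\alpha\tau_{ij}}$ and $\bar\rho=n^{-1}\sum_i\rho_i$. Conditional normality gives
\[
\E[M_1m_3\mid\Y]=\frac3n\sum_i(\rho_i-\bar\rho)(1-2\rho_i+\bar\rho)=-\frac6n\sum_i(\rho_i-\bar\rho)^2 .
\]

Let $t_1>t_2>t_3$ be the depths of the three oldest splits. The first divides the tips into sets $A$ and $A'$, named so that the second divides $A$ into $A_1$ and $A_2$. Let $\Delta$ be the mean of $\rho_i$ over $A$ minus its mean over $A'$. Then
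\[
\frac1n\sum_i(\rho_i-\bar\rho)^2\ge\frac{|A||A'|}{n^2}\Delta^2,\qquad
\Delta=\frac{2|A_1||A_2|}{n|A|}e^{-2\alpha t_2}+\text{terms free of }t_2 .
\]
Given the ranked topology and the other depths, $ne^{-t_2}$ is uniform on $(ne^{-t_1},ne^{-t_3})$. The endpoints converge jointly in law to two distinct points of a Poisson process. The proportions of tips in $A_1,A_2,A'$ have positive limits. Bounding the conditional second moment of $\Delta$ below by its conditional variance, we obtain $\limsup_nn^{4\alpha}\E[M_1m_3]<0$.
\end{proof}

\section{Asymptotic sufficiency of the sample moments}\label{Ssuff}

The first lemma says that a symmetric function which is nearly polynomial in one variable is nearly a function of a few power sums. Its proof is the counting argument behind the Efron--Stein inequality \cite{ES}.

\begin{lemma}\label{LES}
Let $f>0$ be an integrable function on $\R$ with finite moments of all orders. Let $\mathcal P_j\subset L^2(\R)$ consist of the products of $\sqrt f$ with polynomials of degree at most $j$. For a symmetric $\Psi\in L^2(\R^n)$, let $\Delta_j$ be its squared distance from $L^2(\R^{n-1})\otimes\mathcal P_j$. For every $K\ge1$ there is a symmetric polynomial $P$ of degree at most $K^2$ such that $\widetilde\Psi=P\prod_i\sqrt{f(y_i)}$ satisfies $\|\widetilde\Psi\|_2\le\|\Psi\|_2$ and
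\[
\|\Psi-\widetilde\Psi\|_2^2\le n\Delta_K+n\Delta_0/K .
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $e_0,e_1,\ldots$ of $L^2(\R)$ such that $e_0,\ldots,e_j$ span $\mathcal P_j$ for $j\le K$. Expand $\Psi=\sum_{\mathbf k}c_{\mathbf k}\prod_ie_{k_i}(y_i)$. By symmetry,
\[
n\Delta_j=\sum_{\mathbf k}c_{\mathbf k}^2\,\#\{i:k_i>j\},\qquad j\le K.
\]
Let $\widetilde\Psi$ retain the terms in which all $k_i\le K$ and at most $K$ of the $k_i$ are nonzero.
\end{proof}

Call $w:\R\to[1,2]$ a \emph{weight} if it has bounded continuous first and second derivatives. Let $p_n^w$ be the Lebesgue density of the measure $\E[w(\zeta_n);(\xi_1,\ldots,\xi_n)\in\cdot\,]$. It exists because the tip values are nondegenerate normal given the tree. For $w=1$ we write $p_n$.

\begin{lemma}\label{Lsuff}
For every $\alpha>0$ and every weight $w$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\inf_{\tilde p}\|p_n^w-\tilde p\|_{L^1(\R^n)}=0,
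\]
where $\tilde p$ runs over the functions of the power sums $\sum_iy_i^k$, $1\le k\le L$.
\end{lemma}

\begin{proof}
We treat $p_{n+1}^w$, while $M_k$ and $a_k$ refer to the model with $n$ tips. Choose an integer $D\ge2$ with $\beta:=1/(2D+1)<\alpha$. Then $D\beta<1/2<(D+1)\beta$. In particular, $k\alpha>1/2$ for all $k>D$. Fix $K\ge D$. Constants $C$ do not depend on $K$, but the $O$ and $o$ terms may.

The low moments can fluctuate on a scale much larger than $n^{-1/2}$, so no single $f$ will serve in Lemma \ref{LES}. We therefore localize these moments first.

\emph{Step 1: localization.} Let $\chi$ be the probability density on $\R^D$ proportional to $\exp(-\sqrt{1+|x|^2})$. The first and second derivatives of $\ln\chi$ are bounded. Put $\chi_n(x)=n^{D/2}\chi(\sqrt n\,x)$ and $\mathbf h=(h_1,\ldots,h_D)$. For $x\in\R^D$ define the symmetric function $\Psi_x\ge0$ by
\[
\Psi_x(y_1,\ldots,y_{n+1})^2=p^w_{n+1}(y_1,\ldots,y_{n+1})\,\chi_n\Big(x-\frac1n\sum_{i=1}^{n+1}\mathbf h(y_i)\Big).
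\]
Then $p_{n+1}^w=\int\Psi_x^2\,\ud x$. Let $\mathcal B=\{x:|x_k|\le n^{-k\beta}\text{ for all }k\le D\}$. Since $k\beta<\min(k\alpha,1/2)$ for $k\le D$, Lemma \ref{Lmom} gives
\begin{equation}\label{bad}
\int_{\mathcal B^c}\|\Psi_x\|_2^2\,\ud x\to0 .
\end{equation}

For $x\in\mathcal B$, let $\Lambda_x(y)$ be the sum of the coefficients of $z,\ldots,z^D$ in the power series of $\ln(1+\sum_{k\le D}x_kh_k(y)z^k)$. The coefficient of $z^j$ is a polynomial in $y$ of degree at most $j$, bounded in absolute value by $C(n^{-\beta}(1+|y|))^j$. Put
\[
f_x(y)=\varphi(y)\exp\big(\Lambda_x(y)-(n^{-\beta}y)^{2D}\big).
\]
Then $\prod_if_x(y_i)$ is a function of the first $2D$ power sums, and $f_x\le C\varphi$ on $\R$. Because $(D+1)\beta>1/2$, we also have
\begin{equation}\label{fx}
\frac{f_x(y)}{\varphi(y)}=1+\sum_{k=1}^Dx_kh_k(y)+o(n^{-1/2})=1+o(1),
\end{equation}
uniformly in $x\in\mathcal B$ and $|y|\le\ln n$.

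\emph{Step 2: the last tip.} Let $q_t$ be the transition density of the standardized Ornstein--Uhlenbeck process, and define the random function $g$ by
\[
g(y)\varphi(y)=\frac1n\int q_{|u|}(\xi_u,y)\,\lambda(\ud u).
\]
The squared $L^2(\varphi)$ norm of $q_t(z,\cdot)/\varphi$ is at most $(1-e^{-4\alpha t})^{-1/2}e^{z^2/2}$. So $g\in L^2(\varphi)$ a.s., and its Hermite expansion is $g=\sum_{k\ge0}a_kh_k$.

By \eqref{zeta}, $\zeta_{n+1}=\zeta_*+r_{n+1}\xi_{n+1}/(n+1)$, where $\zeta_*$ is a function of the process on the subtree of the first $n$ tips. Put $\mathbf M=(M_1,\ldots,M_D)$ and
\[
H=w\Big(\zeta_*+\frac{r_{n+1}y}{n+1}\Big)\,\chi_n\Big(x-\mathbf M-\frac{\mathbf h(y)}n\Big)\,g(y)\varphi(y).
\]
Lemma \ref{Lgraft} and the Markov property along the grafted edge give
\begin{equation}\label{psi}
\Psi_x(y_1,\ldots,y_n,y)^2=p_n(y_1,\ldots,y_n)\,\E[H\mid\xi_1=y_1,\ldots,\xi_n=y_n].
\end{equation}

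Let $b=w(\zeta_*)\chi_n(x-\mathbf M)$. By Taylor's formula, for $|y|\le\ln n$ the product of the first two factors of $H$ is $b\,(1+\pi_0(y)+o(n^{-1/2}))$. Here $\pi_0$ is a polynomial of degree at most $D$ with coefficients bounded by $Cn^{-1/2}$, and the error bound is deterministic and uniform. Define
\[
\pi=\pi_0+(a_0-1)+\sum_{k=1}^D(a_k-x_k)h_k+\sum_{k=D+1}^Ka_kh_k,\qquad g_K=\sum_{k>K}a_kh_k,
\]
and define the remainder $e$, for all real $y$, by $H=bf_x(1+\pi+e)$. By \eqref{fx}, for $|y|\le\ln n$,
\[
g\varphi/f_x=1+(1+o(1))\big(\pi-\pi_0+g_K+o(n^{-1/2})\big),
\]
and hence
\begin{equation}\label{ebound}
|e|\le2|g_K|+o(1)\big(|\pi|+|\pi_0|+n^{-1/2}\big).
\end{equation}

Write $\langle\,\cdot\,\rangle=\E\int_{\mathcal B}\int_\R(\cdot)\,bf_x(y)\,\ud y\,\ud x$. We have $bf_x\le C\chi_n(x-\mathbf M)\varphi$. Under the density $\chi_n(\cdot-\mathbf M)$, the vector $\sqrt n(x-\mathbf M)$ has density $\chi$. So Lemma \ref{Lmom} yields
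\begin{equation}\label{pib}
\langle\pi^2+\pi_0^2\rangle=O(n^{-1}),\qquad\langle\pi^4\rangle=O(n^{-2}),\qquad\langle g_K^2\rangle\le\frac C{nK}.
\end{equation}

Let $\varrho$ be the convex function with $\varrho(e)=e^2$ for $|e|\le1$ and $\varrho(e)=2|e|-1$ otherwise. For $|y|\le\ln n$ we use $\varrho(e)\le e^2$ and \eqref{ebound}. For $|y|>\ln n$ we use
\[
\varrho(e)\le2|e|\le2(1+\pi+e)+2(1+|\pi|).
\]
Over this range, the first term on the right contributes at most $4\PP(|\xi_{n+1}|>\ln n)$ to $\langle\varrho(e)\rangle$, by \eqref{psi}. The second contributes $O(\PP(|\xi_{n+1}|>\ln n)^{1/2})$, by the Cauchy--Schwarz inequality. Both contributions are $o(1/n)$, as $\xi_{n+1}$ is standard normal. Thus
\begin{equation}\label{rem}
\langle\pi^4+\varrho(e)\rangle\le\frac C{nK}+o(n^{-1}).
\end{equation}

\emph{Step 3: averaging out the tree.} Condition on $\xi_1,\ldots,\xi_n$. Let $\bar b$ be the conditional mean of $b$, and let $\bar\pi$ and $\bar e$ be the conditional means of $b\pi/\bar b$ and $be/\bar b$. Then $\bar\pi$ is a polynomial in $y$ of degree at most $K$, and \eqref{psi} becomes $\Psi_x^2=p_n\bar bf_x(1+\bar\pi+\bar e)$.

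For real numbers with $1+u+v\ge0$ we have
\[
\big(\sqrt{1+u+v}-1-u/2\big)^2\le C\big(u^4+\varrho(v)\big).
\]
Indeed, for $|u|\le1/2$ this follows from $(\sqrt{1+u+v}-\sqrt{1+u})^2\le2\min(v^2,|v|)$ and Taylor's formula. For $|u|>1/2$ the left side is at most $C(u^4+|v|)$, and $|v|\le\varrho(v)+16u^4$.

This inequality, Jensen's inequality and \eqref{rem} give
\[
\int_{\mathcal B}\big\|\Psi_x-(p_n\bar bf_x)^{1/2}(1+\bar\pi/2)\big\|_2^2\,\ud x\le C\langle\pi^4+\varrho(e)\rangle\le\frac C{nK}+o(n^{-1}).
\]
Let $\Delta_j(x)$ be the quantities of Lemma \ref{LES} for $\Psi_x$ and $f_x$. We have just bounded $\int_{\mathcal B}\Delta_K(x)\,\ud x$. The case $K=D$, together with $\langle\pi^2\rangle=O(n^{-1})$, gives $\int_{\mathcal B}\Delta_0(x)\,\ud x\le C/n$. Lemma \ref{LES} now provides functions $\widetilde\Psi_x$, measurable in $x$ by their construction, such that
\[
\int_{\mathcal B}\|\Psi_x-\widetilde\Psi_x\|_2^2\,\ud x\le C/K+o(1).
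\]

A symmetric polynomial of degree at most $K^2$ is a polynomial in the first $K^2$ power sums, and $K^2\ge2D$. So $\tilde p=\int_{\mathcal B}\widetilde\Psi_x^2\,\ud x$ is a function of the first $K^2$ power sums. Since $\int\|\Psi_x\|_2^2\,\ud x\le2$, the Cauchy--Schwarz inequality and \eqref{bad} give $\|p^w_{n+1}-\tilde p\|_1\le CK^{-1/2}+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{Sproof}

Let $\omega_n$ be the uniform distribution on the sphere of shapes $\{r\in\R^n:\sum r_i=0,\ \sum r_i^2=n\}$. Let $F_n^w$ be the $\omega_n$-density of $\E[w(\zeta_n);R_n\in\cdot\,]$, and let $F^w_{n,L}$ be its conditional expectation under $\omega_n$ given $Z_{n,3},\ldots,Z_{n,L}$. We omit $w$ when $w=1$.

\begin{lemma}\label{Lshape}
For every $\alpha>0$ and every weight $w$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\|F_n^w-F^w_{n,L}\|_{L^1(\omega_n)}=0.
\]
\end{lemma}

\begin{proof}
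In the coordinates $y_i=m+sr_i$, Lebesgue measure on $\R^n$ is proportional to $s^{n-2}\,\ud m\,\ud s\,\omega_n(\ud r)$. The first $L$ power sums are functions of $(m,s,Z_{n,3},\ldots,Z_{n,L})$. Integrating out $m$ and $s$ shows that $F_n^w$ is within $\|p_n^w-\tilde p\|_1$ of a function of $Z_{n,3},\ldots,Z_{n,L}$. It is then within twice this distance of $F_{n,L}^w$. Now apply Lemma \ref{Lsuff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix a weight $w$ and $L\ge\max(d,3)$. Put $\mathbf Z_n=(r_{n,k}Z_{n,k})_{3\le k\le L}$. Since $F^w_{n,L}\le2F_{n,L}$,
\begin{align*}
\E\big|\E[w(\zeta_n)\mid R_n]-\E[w(\zeta_n)\mid\mathbf Z_n]\big|
&=\Big\|F_n^w-\frac{F^w_{n,L}}{F_{n,L}}F_n\Big\|_1\\
&\le\|F_n^w-F^w_{n,L}\|_1+2\|F_n-F_{n,L}\|_1 .
\end{align*}

Let $\psi(z)=\E[w(\kappa_1)\mid(\kappa_3,\ldots,\kappa_L)=z]$. By Lemma \ref{LTV}, the coordinates with $k>d$ can be dropped from the condition. As $d\le2$ exactly when $\alpha\ge1/6$, we may take $\psi(\mathbf Z_n)=\int w\,\ud G_n$ in all three cases, whatever the value of $L$. Moreover,
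\[
\E\big|\E[w(\zeta_n)\mid\mathbf Z_n]-\psi(\mathbf Z_n)\big|=\sup_{|\phi|\le1}\E\big[(w(\zeta_n)-\psi(\mathbf Z_n))\phi(\mathbf Z_n)\big].
\]
The expectations on the right vanish for the limit vector. So the supremum tends to $0$, by convergence in total variation. Letting $n\to\infty$ and then $L\to\infty$, we obtain from Lemma \ref{Lshape} that
\begin{equation}\label{ww}
\E[w(\zeta_n)\mid R_n]-\int w\,\ud G_n\to0\quad\text{in }L^1 .
\end{equation}

The law of the random function $G_n$ converges in total variation to that of the continuous distribution function $G$. So for each $\varepsilon>0$ there is a fixed finite grid with the following property. For large $n$, with probability at least $1-\varepsilon$, $G_n$ gives mass at most $\varepsilon$ to each cell, including the two unbounded ones. Apply \eqref{ww} to weights that decrease from $2$ to $1$ across one bounded cell. By monotonicity, this gives the uniform convergence in the theorem. The remaining claims are contained in Lemmas \ref{LTV} and \ref{Lcov}.
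\end{proof}

\section{Optimality of the confidence intervals}\label{Sci}

\begin{lemma}\label{Ldec}
Under $\PP^\varpi_{\alpha,\delta}$, the law of $\big((\overline X_n,S_n),(R_n,\zeta_n,s)\big)$ is within $o(1)$ in total variation of the product of $\varpi$ and the law of $(R_n,\zeta_n,s)$.
\end{lemma}

\begin{proof}
The triple $(R_n,\zeta_n,s)$ is independent of $(\theta,\eta)$. Given the triple, $(\overline X_n,S_n)=(\theta+\eta\overline Y_n,\eta s)$ is a linear image of $(\theta,\eta)$. The matrix of this map tends to the identity in probability, and invertible linear maps act continuously on $L^1(\R^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We have $\theta\in I_n$ if and only if $\zeta_n/s$ belongs to $I_n'=r_n(\overline X_n-I_n)/S_n$. The length condition reads $|I_n'|\le\ell$. By Lemma \ref{Ldec}, at a cost of $o(1)$ we may treat $I_n'$ as a function of $R_n$ and of a variable independent of $(R_n,\zeta_n,s)$. Since $\zeta_n/s-\zeta_n\to0$ in probability, Theorem \ref{T1} bounds the upper limit by $Q(\ell+\varepsilon)$ for every $\varepsilon>0$, and hence by $Q(\ell)$.

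Let $\hat a_n$ be the smallest maximizer of $a\mapsto G_n(a+\ell)-G_n(a)$. By Theorem \ref{T1}, the interval $\overline X_n-r_n^{-1}S_n[\hat a_n,\hat a_n+\ell]$ has limiting coverage $Q(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) By Lemma \ref{LTV}, $r_{n,3}Z_{n,3}$ converges in law to $\kappa_3$, and $\kappa_3\ne0$ a.s. Since $r_{n,3}=n^{3\alpha_*+o(1)}$, this proves the claims on the estimator of $\alpha_*$ and on the length of \eqref{CI}. Next,
\[
\frac{\overline X_n-\theta}{S_n|Z_{n,3}|^{1/3}}=\frac{r_{n,3}^{1/3}}{r_n}\cdot\frac{\zeta_n}{s\,|r_{n,3}Z_{n,3}|^{1/3}} .
\]
For $\alpha<1/6$ the first factor is $1$ and the second converges a.s. For $\alpha\ge1/6$ the first factor tends to $0$ and the second is tight. The coverage statement follows because $c_n\to\infty$.

(ii) We mark quantities computed at $\alpha'$ by a prime. Let $\mu=\bigotimes_{k\ge3}N(0,v_k)$ and $\mu'=\bigotimes_{k\ge3}N(0,v_k')$. As $v_k/v_k'=1+O(1/k)$, these measures are equivalent by Kakutani's theorem.

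At both rates, $r_{n,k}=\sqrt n$ for all $k\ge3$. Fix $t>0$. By Lemma \ref{LTV}, $\int(F_{n,L}'-tF_{n,L})_+\,\ud\omega_n$ converges to the corresponding quantity for the marginals of $\mu'$ and $\mu$ on the coordinates $3,\ldots,L$. This is at most the total mass $\|(\mu'-t\mu)_+\|$. By Lemma \ref{Lshape},
\[
\limsup_{n\to\infty}\int(F_n'-tF_n)_+\,\ud\omega_n\le\|(\mu'-t\mu)_+\| .
\]
Together with Lemma \ref{Ldec}, this shows that for any events $A_n$ determined by the sample,
\[
\PP^\varpi_{\alpha',\delta}(A_n)\le t\PP^\varpi_{\alpha,\delta}(A_n)+\|(\mu'-t\mu)_+\|+o(1).
\]
The middle term tends to $0$ as $t\to\infty$, because $\mu'\ll\mu$. This proves contiguity in one direction, and the other follows by symmetry.

(iii) If $\alpha\le1/6$, put $\alpha'=\alpha$. Otherwise choose $\alpha'$ with $1/6<\alpha'<\min(b,1/2)$. In both cases $\alpha'<b$, and the normalization at $\alpha'$ is $r_n=n^{\alpha'}$. Theorem \ref{T2} and $Q(0+)=0$ give
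\[
\PP^\varpi_{\alpha',\delta}\big(\theta\in I_n,\ |I_n|\le n^{-b}\big)\to0.
\]
By Fatou's lemma, $\liminf_n\PP^\varpi_{\alpha',\delta}(\theta\in I_n)\ge q$. Hence $\liminf_n\PP^\varpi_{\alpha',\delta}(|I_n|>n^{-b})\ge q$, which settles the case $\alpha\le1/6$. For $\alpha>1/6$, part (ii) shows that $\PP^\varpi_{\alpha,\delta}(|I_n|>n^{-b})$ cannot tend to $0$ along any subsequence.
\end{proof}

\end{document}
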